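# The price of sample splitting in the estimation of a conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional kernel density estimate with naive kernel, and ask by which factor its optimal expected average $L_1$–error can grow if only $m\ge n/2$ of $n$ observations are used. For half of the sample this question was left open by Bott and Kohler (2014). We show that the worst factor over all distributions is, up to absolute constants, $\min\{\sqrt\kappa,\,n/\log n\}^{1-m/n}$, where $\kappa$ is the strict kissing number of the covariate space. For half of the sample, the worst factor over all distributions and sample sizes is $\kappa^{1/4}/\sqrt8+O(\kappa^{1/8})$. For the Euclidean norm it is therefore finite in every dimension but, unlike in ordinary density estimation, exponential in the dimension. In high dimension a loss of this order remains if the bandwidths selected by Bott and Kohler's method are afterwards used with the whole sample. The examples behind the lower bounds have discrete covariates.

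*AMS classification:* Primary 62G07; secondary 62G20, 52C17.

*Key words and phrases:* Conditional density estimation, $L_1$–error, sample splitting, lower bounds, kissing number.

## 1 Introduction

Many methods for choosing a smoothing parameter compute candidate estimates from one part of the sample and compare them on the other part. Their analysis then shows that the selected estimate is nearly as good as the best candidate computed from the *first part* (cf., e.g., Devroye and Lugosi (1996), Conn and Li (2017) and Maillard et al. (2019)). What one wants, however, is a comparison with the best estimate computed from *all* observations.

For the kernel estimate of a single density the two benchmarks are equivalent. If a fraction $\tau\le1/2$ of the data is removed, the optimal expected $L_1$–error grows at most by the factor
$$1+\frac{2\tau}{1-\tau}+8\sqrt\tau,$$
whatever the density and the dimension (cf. Devroye and Lugosi (1997) and Theorem 10.3 in Devroye and Lugosi (2001)).

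This paper concerns the same question for conditional densities. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Let $\mu$ be the distribution of $X$, and assume that $Y$ has a density $f(\cdot,x)$ given $X=x$. Write $B(x,H)$ for the closed ball with center $x$ and radius $H$, and set $K=\frac12\mathbb 1_{[-1,1]}$ and $K_h(y)=K(y/h)/h$. The kernel estimate of Rosenblatt (1969) with bandwidths $\theta=(h,H)\in(0,\infty)^2$ is
$$f_{n,\theta}(y,x)=\frac{\sum_{i=1}^n\mathbb 1_{B(x,H)}(X_i)\,K_h(y-Y_i)}{\sum_{i=1}^n\mathbb 1_{B(x,H)}(X_i)},\tag{1}$$
where $0/0=0$. Its average $L_1$–error and its risk are
$$L_n(\theta)=\int\!\!\int|f_{n,\theta}(y,x)-f(y,x)|\,dy\,\mu(dx),\qquad R_n(\theta)=\mathbf EL_n(\theta).$$

For Euclidean balls and $m=\lceil n/2\rceil$, Bott and Kohler (2014, Theorem 1) select $\hat\theta_n$ from a set $\mathcal P_n\subseteq[1/n,n]\times(0,\infty)$ in such a way that
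$$\mathbf EL_m(\hat\theta_n)\le5\inf_{\theta\in\mathcal P_n}R_m(\theta)+\epsilon_n.\tag{2}$$
Here $\epsilon_n=O(\sqrt{\log n/n})$ depends neither on the distribution nor on $d$. In their Remark 2 they pose the problem of showing that $\inf R_m$ is not much larger than $\inf R_n$. The result for single densities does not settle this, because the number of observations in a ball is random and may be zero.

We solve this problem by matching upper and lower bounds. For fixed $d$ the answer is positive, so $R_m$ can be replaced by $R_n$ in (2) at the cost of a larger constant. But this constant has to grow exponentially with $d$, for every method of choosing the bandwidths. The relevant quantity is the *strict kissing number* $\kappa$, the largest number of points in the closed unit ball whose mutual distances all exceed one.

It is known that $\kappa$ is the best uniform bound for the $L_1(\mu)$–norm of averaging over balls (Aldaz (2017, 2019)). Bounds on such norms have been used in nonparametric regression since Stone (1977). From Aldaz we take this inequality and the star-shaped arrangement of atoms which shows its sharpness. The price of halving the sample turns out to be much smaller than $\kappa$: it is asymptotically $\kappa^{1/4}/\sqrt8$. The main step is to show that an estimate which is accurate on balls containing few observations must make errors at the points which supply these observations.

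We allow any norm on $\mathbb R^d$; balls and $\kappa$ refer to this norm, and $2\le\kappa\le3^d$. The symbol $\|\cdot\|_1$ stands for the norm of $L_1(\mathbb R)$, and $\log$ is the natural logarithm. By $c,c_1,c_2,\dots$ we denote positive absolute constants, where $c$ may change from line to line. Data dependent bandwidths are assumed to be measurable.

Section 2 states the results, Section 3 describes the example on which the lower bounds rest, and Section 4 contains the proofs.

## 2 Main results

Let $n\ge3$ and $n/2\le m\le n$, and set
$$\tau=\frac{n-m}{n},\qquad A=\min\Big\{\sqrt\kappa,\ \frac n{\log n}\Big\}.$$
Our first lower bound covers more estimates than (1). By a *local averaging estimate* based on $m$ observations we mean
$$\tilde f(y,x)=\sum_{i=1}^m\alpha_i(x)K_h(y-Y_i),$$
where $h>0$ is a fixed number and the weights $\alpha_i(x)=\alpha_i(x,X_1,\dots,X_m)$ are nonnegative with sum at most one. Kernel, partitioning and nearest neighbor weights are of this form.

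**Theorem 1** *a) For every distribution and every $\theta$,*
$$R_m(\theta)\le(1+c_1\tau)\,A^\tau\,R_n(\theta).$$
*b) For every $\theta_0$ there is a distribution, depending on $n$, such that $R_n(\theta_0)\le6/A$, while every local averaging estimate based on $m$ observations has risk at least $A^{\tau-1}/640$.*

*Consequently, for every nonempty $\mathcal P_n\subseteq(0,\infty)^2$,*
$$\frac{A^\tau}{3840}\le\sup_{\mathbf P_{(X,Y)}}\frac{\inf_{\theta\in\mathcal P_n}R_m(\theta)}{\inf_{\theta\in\mathcal P_n}R_n(\theta)}\le(1+c_1\tau)A^\tau.\tag{3}$$

**Remark 1.** For the maximum norm, i.e., for the product kernel, $\kappa=2^d$. For the Euclidean norm, $\kappa=2,5,12$ for $d=1,2,3$, and $2^{0.207d}\le\kappa\le2^{0.402d}$ for large $d$ (cf. Section 3 in Aldaz (2019)). For both norms the supremum in (3) therefore stays bounded if and only if $\tau\cdot\min\{d,\log n\}$ stays bounded. If $o(n/\log n)$ observations are removed, it is at most $1+o(1)$, uniformly in the dimension and the norm.

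**Remark 2.** The lower bound in (3) cannot be avoided by treating empty balls differently within this class, e.g., by switching to the nearest neighbor. The modified estimate is still a local averaging estimate, and in the proof of b) the bound $6/A$ merely becomes $7/A$.

For the split used by Bott and Kohler we determine the leading constant. The lower bound now holds for one fixed distribution and for arbitrary data dependent bandwidths.

**Theorem 2** *Let $m=\lceil n/2\rceil$.*

*a) For every $n\ge3$, every distribution and every $\theta$,*
$$R_m(\theta)\le\Gamma_\kappa\cdot R_n(\theta),\qquad\text{where}\quad\Gamma_\kappa=\min\Big\{2\kappa+8,\ \frac{\kappa^{1/4}}{\sqrt8}+c_2\kappa^{1/8}\Big\}.$$
*b) Let $\kappa\ge5$, $\mathcal P_n=[1/n,n]\times(0,\infty)$ and $0\le\epsilon_n\to0$. There is a distribution with bounded support such that every sequence of data dependent bandwidths $\hat\theta_n$ satisfies*
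$$\limsup_{n\to\infty}\frac{\mathbf EL_m(\hat\theta_n)-\epsilon_n}{\inf_{\theta\in\mathcal P_n}R_n(\theta)}\ge\frac{\kappa^{1/4}}{\sqrt8}.$$

**Remark 3.** By (2) and part a), the estimate of Bott and Kohler satisfies
$$\mathbf EL_m(\hat\theta_n)\le C\inf_{\theta\in\mathcal P_n}R_n(\theta)+\epsilon_n\tag{4}$$
with $C=5\Gamma_\kappa$. Under the assumptions of part b), no selection rule satisfies (4) for all distributions with $C<\kappa^{1/4}/\sqrt8$, however slowly $\epsilon_n$ tends to zero. In particular the factor 5 cannot be kept in high dimension.

In applications one often recomputes the estimate from all data once the bandwidths have been selected. This does not remove the loss.

**Theorem 3** *Let $\kappa\ge c_3$, and let $m$, $\mathcal P_n$ and $\epsilon_n$ be as in Theorem 2 b). There is a distribution with bounded support for which every sequence $\hat\theta_n$ satisfying (2) also satisfies*
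$$\limsup_{n\to\infty}\frac{\mathbf EL_n(\hat\theta_n)-\epsilon_n}{\inf_{\theta\in\mathcal P_n}R_n(\theta)}\ge c_4\,\kappa^{1/4}.$$

**Remark 4.** Like (2), these results concern the naive kernel and the class of all distributions. We do not claim that a loss of this size occurs under smoothness assumptions.

## 3 The basic example

Take $\kappa$ points as in the definition of $\kappa$. None of them is zero. For two of them, $\xi$ and $\xi'$, the convex function $t\mapsto\|t\xi-\xi'\|$ is larger at $1$ than at $0$, and hence increases on $[1,\infty)$. So we may normalize the points one after another. This gives unit vectors $\xi_1,\dots,\xi_\kappa$ with minimal distance $\lambda\in(1,2]$.

A *star* with scales $(h,H)$, location $y_0$, masses $b,\ell>0$ and parameter $\gamma\in(0,1]$ is the following part of a distribution.

- $X$ takes a value $z$, the *center*, with probability $b$. Given $X=z$, $Y$ is uniform on $[y_0-\gamma h,y_0+\gamma h]$.
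- $X$ takes each of the values $z+H\xi_i$, the *leaves*, with probability $\ell$. Given a leaf, $Y$ is uniform on $[y_0-h,y_0+h]$.

Suppose that the rest of $\mu$ has distance more than $H$ from the leaves. For a leaf $x$, the ball $B(x,H)$ then carries only the atoms $x$ and $z$. Since $f(\cdot,x)=K_h(\cdot-y_0)$ and $\|K_h(\cdot-t)-K_h(\cdot-y_0)\|_1\le|t-y_0|/h$, the triangle inequality gives
$$\mathbf E\|f_{n,(h,H)}(\cdot,x)-f(\cdot,x)\|_1\le(1-b-\ell)^n+\frac\ell{2b}+\frac\gamma2.\tag{5}$$

This explains the constant in Theorem 2. Let $v=(1-b-\ell)^n$ and neglect $\gamma$. The error at the center is at most 2, so the risk per unit of leaf mass is at most
$$v+\frac\ell{2b}+\frac{2b}{\kappa\ell}.$$
For the best ratio $b/\ell=\sqrt\kappa/2$ this equals $v+2/\sqrt\kappa$. With $n/2$ observations the ball around a leaf is empty with probability $\sqrt v$, and
$$\max_{v>0}\frac{\sqrt v}{v+2/\sqrt\kappa}=\frac{\kappa^{1/4}}{\sqrt8}.$$
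For the maximum norm this number exceeds 5 from $d=16$ on, and it equals 64 for $d=30$. It remains to prevent the half-sample estimate from escaping to other bandwidths, and to show that no distribution is essentially worse.

## 4 Proofs

For the upper bounds we fix $\theta=(h,H)$ and omit it from the notation. Replacing $Y$ by $Y/h$, we assume $h=1$. Set $B(x)=B(x,H)$, $q(x)=\mu(B(x))$ and $f_x=f(\cdot,x)$. We ignore the $\mu$–null set on which $q=0$, and write
$$\bar\varphi(x)=\frac1{q(x)}\int_{B(x)}\varphi\,d\mu.$$

For given $x$, let $Z,Z_1,Z_2,\dots$ be independent and distributed as $Y$ given $X\in B(x)$. Define
$$r_x(0)=1,\qquad r_x(k)=\mathbf E\Big\|\frac1k\sum_{i=1}^kK(\cdot-Z_i)-f_x\Big\|_1\quad(k\ge1).$$
Let $N$ and $M$ count the indices $i\le n$ and $i\le m$, respectively, with $X_i\in B(x)$. The expected error of $f_{n,\theta}$ at $x$ is $\mathbf Er_x(N)=v(x)+w(x)$, where
$$v(x)=(1-q(x))^n,\qquad w(x)=\mathbf E\{r_x(N)\mathbb 1_{\{N\ge1\}}\}.$$
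Thus $R_n=V_n+W_n$ with $V_n=\int v\,d\mu$ and $W_n=\int w\,d\mu$. In the same way $R_m=V_m+W_m$, where $V_m=\int v^{1-\tau}d\mu$. Finally, set
$$D(t,a)=\|K(\cdot-t)-K(\cdot-a)\|_1=\min\{|t-a|,2\},\qquad g(x)=1-\int\min\{f_x(y),\tfrac12\}\,dy.$$
The function $g$ takes values in $[0,1]$ and measures how concentrated $f_x$ is compared with the kernel.

All proofs build on the following inequalities.

**Lemma 1** *a) For $1\le k\le j$ we have $r_x(k)\le\frac{2j-k}k\,r_x(j)$. Moreover, $W_m\le(1+8\tau)W_n$.*

*b) We have $w\ge2g(1-v)$ and $\int g\,d\mu\le R_n$. For all $a\in\mathbb R$,*
$$(1-\bar g(x))^2\le2\,\mathbf ED(Z,a).\tag{6}$$
*For each $x$ there is an $a=a(x)$ with*
$$\|K(\cdot-a)-f_x\|_1\le r_x(1)\qquad\text{and}\qquad\mathbf ED(Z,a)\le2r_x(1).\tag{7}$$

*c) For every Borel set $G$ and every measurable $\varphi\ge0$,*
$$\int_G\frac{\int_{B(x)}\varphi\,d\mu}{\mu(G\cap B(x))}\,\mu(dx)\le\kappa\int\varphi\,d\mu.$$

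*d) If $Q$ is binomial with variance $\sigma^2$, then $\mathbf E|Q-t|\ge\min\{\sigma,\sigma^2\}/4$ for all $t\in\mathbb R$.*

**Proof.** a) Let $S_k=\sum_{i\le k}(K(\cdot-Z_i)-f_x)$. Given $Z_1,\dots,Z_k$, the conditional mean of $S_j$ is $S_k+\frac{j-k}j\mathbf ES_j$. By Jensen's inequality,
$$\mathbf E\|S_k\|_1\le\mathbf E\|S_j\|_1+\frac{j-k}j\|\mathbf ES_j\|_1\le\frac{2j-k}j\,\mathbf E\|S_j\|_1.$$
This is the first claim. It implies
$$r_x(M)\mathbb 1_{\{M\ge1\}}\le\Big(1+4\,\frac{N-M}{M+1}\Big)r_x(N)\mathbb 1_{\{N\ge1\}}.$$
We may assume $m<n$. Given $N$, the variable $M$ is hypergeometric, and Vandermonde's identity yields
$$\mathbf E\Big\{\frac{N-M}{M+1}\,\Big|\,N\Big\}=\frac{n-m}{m+1}\binom nN^{-1}\sum_{k\ge0}\binom{m+1}{k+1}\binom{n-m-1}{N-k-1}\le\frac{n-m}{m+1}\le2\tau.$$
The second claim follows.

b) On $\{N\ge1\}$ the estimate at $x$ is a density $\phi\le1/2$. Hence $\|\phi-f_x\|_1=2-2\int\min\{\phi,f_x\}\ge2g(x)$. This shows $w\ge2g(1-v)$, and thus $v+w\ge g$ and $\int g\,d\mu\le R_n$.

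Among the functions $0\le\phi\le1/2$ with a given integral $s\le1$, the integral of $D(\cdot,a)\phi$ is smallest for $\phi=\frac12\mathbb 1_{[a-s,a+s]}$. Therefore all of them satisfy
$$\int D(y,a)\phi(y)\,dy\ge s^2/2.\tag{8}$$
With $\phi=\min\{f_z,1/2\}$ we get $\int D(y,a)f_z(y)\,dy\ge(1-g(z))^2/2$. Averaging over $z\in B(x)$ and applying Jensen's inequality gives (6).

Since $r_x(1)=\mathbf E\|K(\cdot-Z)-f_x\|_1$, some $a$ satisfies the first inequality in (7). The second one then follows from the triangle inequality.

c) This is the bound of Aldaz (2017, Theorem 3.5). We include a short proof by the random greedy argument known from the Caro–Wei bound for independent sets. Fix $z$ with $\mu(G\cap B(z))>0$, and let $\nu$ be the normalized restriction of $\mu$ to $G\cap B(z)$. In an independent sequence with distribution $\nu$, at most $\kappa$ points have distance more than $H$ from all their predecessors. Taking expectations,
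$$\kappa\ge\sum_{i\ge1}\int\big(1-\nu(B(x))\big)^{i-1}\nu(dx)=\int\frac{\nu(dx)}{\nu(B(x))}\ge\int_{G\cap B(z)}\frac{\mu(dx)}{\mu(G\cap B(x))}.$$
Now multiply by $\varphi(z)$, integrate with respect to $\mu$ and use Fubini's theorem.

d) We have $\mathbf E|Q-\mathbf EQ|\le2\mathbf E|Q-t|$ and $\mathbf E(Q-\mathbf EQ)^4\le3\sigma^4+\sigma^2$. Hölder's inequality then gives $\mathbf E|Q-\mathbf EQ|\ge\sigma^2/\sqrt{3\sigma^2+1}\ge\min\{\sigma,\sigma^2\}/2$. □

**Proof of Theorem 1.** a) The difference $v^{1-\tau}-A^\tau v$ is nonpositive if $v=0$ or $v>1/A$. If $v=e^{-t}/A$ with $t\ge0$, it equals
$$A^{\tau-1}e^{-(1-\tau)t}(1-e^{-\tau t})\le\tau A^{\tau-1}te^{-t/2}\le2\tau A^{\tau-1}e^{-t/4}.$$
Since $v\ge e^{-t}/A$ implies $nq\le\log A+t$, Fubini's theorem yields
$$V_m\le A^\tau V_n+\frac\tau2A^{\tau-1}\int_0^\infty e^{-t/4}\,\mu\{nq\le\log A+t\}\,dt.$$
The measure in the integrand is at most $cA(1+t)^2R_n$. If $A=\sqrt\kappa$, this follows from Lemma 2 below with $\varepsilon=1/20$ and $\Lambda=1+\log A+t$. If $A=n/\log n$, it follows from Lemma 3 below, which says that $1\le128AR_n$. Hence $V_m\le A^\tau V_n+c\tau A^\tau R_n$, and Lemma 1 a) completes the proof of a).

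b) After rescaling $X$ and $Y$ we may assume $\theta_0=(1,1)$. Set
$$b=1-A^{-1/n},\qquad J=\Big\lceil\frac1{4Ab}\Big\rceil,\qquad p=Jb,\qquad\ell=\frac{1-p}{J\kappa},\qquad\gamma=\frac1{4A}.$$
We have $A\ge\sqrt2$ and $b\le(\log A)/n\le(\log n)/n\le\min\{1/A,1/e\}$. It follows that
$$\frac1{4A}\le p\le\min\Big\{\frac5{4A},\frac35\Big\},\qquad\frac\ell b\le\frac1{\kappa p}\le\frac4A,\qquad\frac nJ\le4A\log A.$$
Let the distribution consist of $J$ stars with scales $(1,1)$ and these values of $b,\ell,\gamma$. The $j$th star has center $4j\xi_1$ and location $4j$. We bound the error at the centers by 2 and obtain from (5)
$$R_n(1,1)\le2p+\frac1A+\frac2A+\frac1{8A}\le\frac6A.$$

Now let $\tilde f$ be a local averaging estimate. The leaves have total mass at least $2/5$, so it suffices to show that the expected error at each leaf $x$ is at least $A^{\tau-1}/256$. Shift the $y$–axis so that the star of $x$ has location 0. Observations from other stars then satisfy $|Y_i|\ge3$. We condition on $X_1,\dots,X_m$, which fixes the weights. If $U$ is uniform on $[-1,1]$, the expected mass of $K_h(\cdot-U)$ outside $[-1,1]$ is nondecreasing in $h$, and it equals $h/4$ for $h\le2$.

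*Case $h\ge1/4$.* With probability $(1-b)^m=A^{\tau-1}$ the center belonging to $x$ is not observed. Then each $Y_i$ is either uniform on $[-1,1]$ or lies outside this interval. So each $K_h(\cdot-Y_i)$ has expected mass at most $15/16$ in $[-1,1]$, and the conditional expected error is at least $1/16$.

*Case $h<1/4$.* Let $k$ be the number of observations at the leaves of the star of $x$, and let $\beta$ be their total weight. Only these observations contribute to $\tilde f(\cdot,x)$ on $[1/2,1]$. The expected integral of $\tilde f(\cdot,x)$ over this interval is $\beta(1/4-h/8)$, while that of $f_x$ is $1/4$. Hence the conditional expected error is at least $1/8$ if $\beta<1/2$, and at least $h/16$ if $\beta\ge1/2$.

If $\beta\ge1/2$, then $k\ge1$ and we have a second bound. For $y\in[1/2,3/4]$, the number $Q$ of these $k$ observations with $|Y_i-y|\le h$ is binomial with parameters $k$ and $h$. By exchangeability, $\mathbf E\{\tilde f(y,x)\mid Q\}=\beta Q/(2kh)$. Jensen's inequality and Lemma 1 d) give
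$$\mathbf E\big|\tilde f(y,x)-\tfrac12\big|\ge\tfrac1{32}\min\{1,(kh)^{-1/2}\}.$$
We integrate this over $[1/2,3/4]$ if $h\le k^{-1/3}$, and use the bound $h/16$ otherwise. Thus for every $\beta$ the conditional expected error is at least $(k+1)^{-1/3}/128$.

Finally, $\mathbf Ek+1\le n/J+1\le5A^{3/2}$. By Jensen's inequality the expected error is at least $A^{-1/2}/256\ge A^{\tau-1}/256$. □

**Proof of Theorem 2.** a) Lemma 1 a) gives $W_m\le5W_n$, so it remains to bound $V_m$.

Set $\psi(x)=\min\{1,4r_x(1)\}$. By (6) and (7), $(1-\bar g)^2\le\psi$, and thus $1\le2\bar g+\psi$. By Lemma 1 a), $r_x(1)\le(2k-1)r_x(k)$ for $k\ge1$, which implies $2^{-k}\psi(x)\le3r_x(k)$ for all $k\ge0$. Since $\mathbf P\{M=0\mid N\}\le2^{-N}$, we get
$$\mathbf P\{M=0\}\le2\bar g(x)+\psi(x)\,\mathbf E2^{-N}\le2\bar g(x)+3\,\mathbf Er_x(N).$$
Lemma 1 b) and c) show $\int\bar g\,d\mu\le\kappa R_n$. Hence $V_m\le(2\kappa+3)R_n$, which proves the first bound.

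For the second bound let $s_0=(4\kappa)^{-1/4}$, so that
$$\frac1{4s_0}=\frac{s_0\sqrt\kappa}2=\frac{\kappa^{1/4}}{\sqrt8}.$$
From $v^{1-\tau}\le\sqrt v\le v/(4s_0)+\min\{\sqrt v,s_0\}$ and Lemma 2 below we obtain
$$\begin{aligned}V_m&\le\frac{V_n}{4s_0}+\int_0^{s_0}\mu\{nq\le2\log(1/s)\}\,ds\\&\le\frac{\kappa^{1/4}}{\sqrt8}\big(V_n+(1+20\varepsilon)W_n\big)+\frac{68R_n}{\varepsilon^2}\int_0^{s_0}\log^2(1/s)\,ds.\end{aligned}$$
Here we used $2\log(1/s_0)\ge1$. The last integral is at most $c\kappa^{-1/4}\log^2\kappa$. With $\varepsilon=\kappa^{-1/8}/20$ we get $V_m\le(\kappa^{1/4}/\sqrt8+c\kappa^{1/8})R_n$.

b) Apply Lemma 4 below with $\eta=3$, and consider $n=n_s$. On $\Omega_s$ we have $L_m(\theta)\ge U_s$ for all $\theta$ simultaneously. Therefore
$$\mathbf EL_m(\hat\theta_n)-\epsilon_n\ge(\sqrt u-o(1))\,\omega_s,\qquad\inf_{\mathcal P_n}R_n\le(2u+o(1))\,\omega_s.$$
The assertion follows from $\sqrt u/(2u)=\kappa^{1/4}/\sqrt8$. □

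**Proof of Theorem 3.** Apply Lemma 4 below with $\eta=\sqrt u/120$. Let $\kappa\ge1800^2$, so that $u\le4\eta$. Write $\hat\theta_n=(\hat h,\hat H)$ for $n=n_s$. By (2) and parts (i)–(iii) of the lemma,
$$\mathbf E\{U_s\mathbb 1_{\{\hat H<T_s\}}\}\le\mathbf EL_m(\hat\theta_n)\le(60\eta+o(1))\,\omega_s=(\sqrt u/2+o(1))\,\omega_s.$$
As $U_s/\omega_s\to\sqrt u$ in probability, this forces $\mathbf P\{\hat H\ge T_s\}\ge1/2-o(1)$. Part (iv) now gives $\mathbf EL_n(\hat\theta_n)\ge(\eta/6-o(1))\omega_s$. So the limit superior in the theorem is at least $\eta/(12u)=\kappa^{1/4}/(1440\sqrt2)$. □

Three lemmas remain to be proven. The first says that balls with few observations can be frequent only if the risk is large.

**Lemma 2** *For $n\ge3$, $\Lambda\ge1$ and $0<\varepsilon\le1/20$,*
$$\mu\{x:nq(x)\le\Lambda\}\le(1+20\varepsilon)\frac{\sqrt\kappa}2\,W_n+\frac{17\Lambda^2}{\varepsilon^2}\,R_n.$$

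**Proof.** Set
$$G=\Big\{x:\ nq(x)\le\Lambda,\ \ v(x)+w(x)\le\frac{\varepsilon^2}{16\Lambda^2}\Big\}.$$
By Markov's inequality it suffices to show
$$\mu(G)\le(1+20\varepsilon)\frac{\sqrt\kappa}2W_n+2R_n.\tag{9}$$

*Step 1: Most neighbors of a point of $G$ have concentrated densities.* Let $x\in G$. We have $nq(x)\ge1$, because otherwise $v(x)\ge(1-1/n)^n\ge1/4$. By Lemma 1 a) and the Cauchy–Schwarz inequality,
$$w(x)\ge r_x(1)\,\mathbf E\Big\{\frac{\mathbb 1_{\{N\ge1\}}}{2N}\Big\}\ge r_x(1)\frac{(1-v(x))^2}{2nq(x)}\ge\frac{r_x(1)}{4\Lambda}.$$
Together with (6) and (7) this gives
$$r_x(1)\le\zeta:=\frac{\varepsilon^2}{4\Lambda}\qquad\text{and}\qquad\bar g(x)\ge1-\varepsilon\qquad(x\in G).\tag{10}$$

*Step 2: Neighbors which belong to $G$ cause an error.* Set $\delta(x)=\mu(G\cap B(x))/q(x)$. We show that
$$w(x)\ge(1-8\varepsilon)\,\delta(x)/2\qquad(x\in G).\tag{11}$$
Take $a=a(x)$ from (7), and let $T=\{y:\big||y-a|-1\big|>\varepsilon\}$. By (7) and (10),
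$$\mathbf P\{|Z-a|>\varepsilon\}\le2\zeta/\varepsilon=\varepsilon/(2\Lambda).$$
Let $1\le k\le\Lambda/\varepsilon$ and $y\in T$. With probability at least $1/2$, all of $Z_1,\dots,Z_k$ are within distance $\varepsilon$ of $a$, and then $\frac1k\sum_{i\le k}K(y-Z_i)=K(y-a)$. So $K(y-a)$ is a median of this average, and therefore
$$\mathbf E\Big|\frac1k\sum_{i\le k}K(y-Z_i)-f_x(y)\Big|\ge\mathbf E\Big|\frac1k\sum_{i\le k}\big(K(y-Z_i)-K(y-a)\big)\Big|=\mathbf E|K(y-Z)-K(y-a)|.$$
The equality holds because $K$ takes only two values, so that no two summands have opposite signs.

The complement of $T$ has length $4\varepsilon$. Hence $\int_T|K(y-t)-K(y-a)|\,dy\ge D(t,a)-2\varepsilon$ for all $t$. We integrate the last display over $T$ and keep only the part of the distribution of $Z$ which comes from $G$. This gives
$$r_x(k)\ge\frac1{q(x)}\int_{G\cap B(x)}\Big(\int D(t,a)f_z(t)\,dt-2\varepsilon\Big)\mu(dz).$$
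For $z\in G$, (7), (8) and (10) imply
$$\int D(t,a)f_z(t)\,dt\ge\int D(t,a)K(t-a(z))\,dt-2\zeta\ge\frac12-\varepsilon.$$
Thus $r_x(k)\ge(1-6\varepsilon)\delta(x)/2$. Since $\mathbf P\{1\le N\le\Lambda/\varepsilon\}\ge1-2\varepsilon$, we obtain (11).

*Step 3: Balancing the two errors.* Set $g_0=g(1-v)\mathbb 1_{G^c}$. Using (11) on $G$ and Lemma 1 b) on $G^c$, we have
$$W_n\ge(1-8\varepsilon)\Big(\frac12\int_G\delta\,d\mu+2\int g_0\,d\mu\Big).$$
For $\mu$–almost all $x\in G$ we have $\delta(x)>0$, and then $1\le\frac{\sqrt\kappa}4\delta(x)+\frac1{\sqrt\kappa\,\delta(x)}$. Because $\bar g_0\le1$, Lemma 1 c) yields
$$\int_G\bar g_0\,d\mu\le\frac{\sqrt\kappa}4\int_G\delta\,d\mu+\frac1{\sqrt\kappa}\int_G\frac{\bar g_0}\delta\,d\mu\le\frac{\sqrt\kappa}4\int_G\delta\,d\mu+\sqrt\kappa\int g_0\,d\mu\le\frac{\sqrt\kappa}2\cdot\frac{W_n}{1-8\varepsilon}.$$

*Step 4: The remaining terms.* Write $g=g_0+g_1+g_2$ with $g_1=g(1-v)\mathbb 1_G$ and $g_2=gv$. Lemma 1 b) and the definition of $G$ imply $g_1\le\varepsilon$. Since $1/q\le n$ on $G$ and $nq\,v\le1$ everywhere, Fubini's theorem gives
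$$\int_G\bar g_2\,d\mu\le\int g\,v\,nq\,d\mu\le\int g\,d\mu\le R_n.$$
With (10) we conclude
$$(1-\varepsilon)\mu(G)\le\int_G\bar g\,d\mu\le\frac{\sqrt\kappa}2\cdot\frac{W_n}{1-8\varepsilon}+\varepsilon\mu(G)+R_n.$$
For $\varepsilon\le1/20$ we have $(1-2\varepsilon)(1-8\varepsilon)(1+20\varepsilon)\ge1$, so (9) follows. □

**Lemma 3** *For $n\ge3$, every distribution and every $\theta$, we have $R_n(\theta)\ge(\log n)/(128n)$.*

**Proof.** As $\log n\le\sqrt n$, we may assume $R_n<1/(128\sqrt n)$. Choose $x$ with $v(x)+w(x)\le R_n$, and set $\pi(y)=\mathbf P\{|Z-y|\le1\}$. The variable $2\sum_{i\le k}K(y-Z_i)$ is binomial with parameters $k$ and $\pi(y)$. By Lemma 1 d), for $1\le k\le n$,
$$r_x(k)\ge\frac1{8\sqrt k}\int\pi(y)(1-\pi(y))\,dy\ge\frac{\mathbf ED(Z_1,Z_2)}{8\sqrt n}.$$
Since $v(x)\le1/2$, it follows that $\mathbf ED(Z_1,Z_2)\le16\sqrt n\,w(x)\le1/8$. So $\mathbf ED(Z,a)\le1/8$ for some $a$, and (6) gives $\bar g(x)\ge1/2$. Hence $q(x)\le2\int g\,d\mu\le2R_n\le1/2$, and
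$$e^{-4nR_n}\le(1-q(x))^n\le R_n\le n^{-1/2}.$$
This implies $R_n\ge(\log n)/(8n)$. □

**Lemma 4** *Let $\kappa\ge5$, $u=2/\sqrt\kappa$, $\eta>0$, $0\le\epsilon_n\to0$ and $\mathcal P_n=[1/n,n]\times(0,\infty)$. There are a distribution with bounded support, even integers $n_1<n_2<\dots$, numbers $\omega_s,T_s>0$, events $\Omega_s$ and random variables $U_s\in[0,\omega_s]$ such that the following holds for $n=n_s$ and $m=n/2$, as $s\to\infty$.*

*(i) $\epsilon_n=o(\omega_s)$, $\mathbf P(\Omega_s)\to1$, and $U_s/\omega_s\to\sqrt u$ in probability.*

*(ii) $\inf_{\mathcal P_n}R_n\le(2u+o(1))\,\omega_s$ and $\inf_{\mathcal P_n}R_m\le(u+8\eta+o(1))\,\omega_s$.*

*(iii) $L_m(h,H)\ge U_s$ for all $h>0$ and $H<T_s$.*

*(iv) On $\Omega_s$, $\min\{L_m(h,H),L_n(h,H)\}\ge\eta\omega_s/3$ for all $h>0$ and $H\ge T_s$.*

**Proof.** *Step 1: The blocks.* The distribution consists of blocks $s=1,2,\dots$, each with finitely many atoms of $\mu$. Block $s$ has mass $p_s=s/(s+1)!$. Thus $\sum_sp_s=1$ and $\sum_{t>s}p_t=p_s/s$. Set $\omega_s=p_s/(1+u/4+2\eta)$.

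Suppose that the blocks before $s$ are defined. Choose $0<\Delta_s\le2^{-s}/10$ smaller than all distances between their atoms. Block $s$ depends on a number $h_s\le2^{-s-2}$ and an even integer $n$, which are chosen in Steps 2 and 3. Set
$$J=\Big\lceil\frac{n(u/4+1/\kappa)\,\omega_s}{\log(1/u)}\Big\rceil,\qquad H_s=\frac{\Delta_s}{10J},\qquad T_s=\lambda H_s.$$
Let $I_s$ and $I_s'$ be the left and the right half of $(2^{-s},2^{-s+1})$. The block has two parts.

- There are $J$ stars with centers $(2^{-s}+4jH_s)\xi_1$, $j=1,\dots,J$, and scales $(h_s,H_s)$. Their common location is the midpoint of $I_s$, and
$$b=\frac{u\omega_s}{4J},\qquad\ell=\frac{\omega_s}{\kappa J},\qquad\gamma=\frac1s.$$
- There are two further atoms $x_s=2^{-s}\xi_1$ and $x_s'=(2^{-s}-T_s)\xi_1$, each of mass $\eta\omega_s$. Given $X=x_s$, $Y$ is uniform on $I_s$. Given $X=x_s'$, it is uniform on $I_s'$.

The leaves have total mass $\omega_s$, the centers have total mass $u\omega_s/4$, and $\ell/b=u$.

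The block lies in $B(2^{-s}\xi_1,\Delta_s/2)$, so two blocks $r<t$ have distance more than $2^{-r}/10$. Consequently, whatever the later choices, a ball of radius $\Delta_s$ around an atom of block $s$ contains exactly block $s$. Around an atom of an earlier block such a ball contains only that atom.

*Step 2: The bandwidths in $y$.* Choose $h_s$ so small that $\|K_h*f_x-f_x\|_1\le\omega_s/s$ for all $h\le h_s$ whenever $x$ is $x_s$, $x_s'$ or an atom of an earlier block. The density $\phi_s$ of $Y$ given that $X$ lies in block $s$ does not depend on $n$. Choose $h_s'\le h_s$ with $\|K_{h_s'}*\phi_s-\phi_s\|_1\le1/s$.

*Step 3: The sample size.* We keep $s$ fixed and let $n\to\infty$ through the even integers. Then $(1-b-\ell)^n\to u$.

Let $U_s$ be the total mass of those leaves of block $s$ for which neither the leaf nor its center occurs among $X_1,\dots,X_m$. We have $\mathbf EU_s\to\sqrt u\,\omega_s$. Changing one observation changes $U_s$ by at most $\omega_s/J$. By the Efron–Stein inequality, the variance of $U_s$ is at most $m\omega_s^2/J^2$, which tends to zero.

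Let $\Omega_s$ be the event that $x_s$ occurs at least once, and at least half as often as $x_s'$, both among $X_1,\dots,X_m$ and among $X_1,\dots,X_n$. By the law of large numbers, $\mathbf P(\Omega_s)\to1$.

For the risks we use that, for fixed $h$, the kernel estimate from $k$ observations with density $\phi$ converges in expected $L_1$–norm to $K_h*\phi$ as $k\to\infty$. The later blocks contribute at most $2p_s/s$ to any risk.

With bandwidths $(h_s,H_s)$, the ball around $x_s$, around $x_s'$ or around an earlier atom contains no second atom. In the limit these atoms together contribute at most $\omega_s/s$. We bound the error at the centers by 2 and use (5) at the leaves. This gives
$$\limsup_{n\to\infty}R_n(h_s,H_s)\le\omega_s\Big(\frac u2+u+\frac u2+\frac1{2s}\Big)+\frac{\omega_s+2p_s}s.$$

With bandwidths $(h_s',\Delta_s)$, the estimate is the same at all atoms of block $s$, and it converges to $K_{h_s'}*\phi_s$. For a leaf $x$ we have $\|\phi_s-f_x\|_1\le2(p_s-\omega_s)/p_s$. The other atoms of the block have total mass $p_s-\omega_s$. Hence
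$$\limsup_{n\to\infty}R_m(h_s',\Delta_s)\le4(p_s-\omega_s)+\frac{2\omega_s+2p_s}s=(u+8\eta)\,\omega_s+\frac{2\omega_s+2p_s}s.$$

All these estimates are uniform in the choice of the later blocks. We now fix $n=n_s$, larger than its predecessors, such that

- $1/n\le h_s'$ and $\epsilon_n\le\omega_s/s$,
- $\mathbf P(\Omega_s)\ge1-1/s$ and $\mathbf E|U_s/\omega_s-\sqrt u|\le1/s$,
- both risks exceed their limiting bounds by at most $\omega_s/s$.

This completes block $s$. Since $p_s/\omega_s$ does not depend on $s$, (i) and (ii) follow.

*Step 4: The lower bounds.* If $H<T_s$, the ball of radius $H$ around a leaf of block $s$ contains no atom other than the leaf and possibly its center. At each leaf counted in $U_s$, the estimate from $m$ observations is therefore zero, and its error is one. This proves (iii).

If $H\ge T_s$, the ball $B(x_s',H)$ contains $x_s$. On $\Omega_s$, for both sample sizes, this ball is not empty and at least one third of the observations in it have $X_i\ne x_s'$. For these observations $Y_i\notin I_s'$, apart from a null event which we remove from $\Omega_s$. So at least half of the mass of $K_h(\cdot-Y_i)$ lies outside $I_s'$, for every $h$. The estimate at $x_s'$ is thus a density with mass at least $1/6$ outside $I_s'$, and its error is at least $1/3$. Since $x_s'$ has mass $\eta\omega_s$, this proves (iv). □

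## References

[1] Aldaz, J. M. (2017). Boundedness of averaging operators on geometrically doubling metric spaces. arXiv:1710.04233.

[2] Aldaz, J. M. (2019). A characterization of the uniform strong type (1,1) bounds for averaging operators. arXiv:1902.11080.

[3] Bott, A.-K. and Kohler, M. (2014). Adaptive estimation of a conditional density. Preprint, Technische Universität Darmstadt, December 16, 2014.

[4] Conn, D. and Li, G. (2017). An oracle property of the Nadaraya-Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

[5] Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimation. *Annals of Statistics*, **24**, pp. 2499–2512.

[6] Devroye, L. and Lugosi, G. (1997). Universal smoothing factor selection in density estimation: theory and practice (with discussion). *Test*, **6**, pp. 223–320.

[7] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer-Verlag, New York.

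[8] Maillard, G., Arlot, S. and Lerasle, M. (2019). Aggregated hold-out. arXiv:1909.04890.

[9] Rosenblatt, M. (1969). Conditional probability density and regression estimates. *Multivariate Analysis II* (Ed. P. R. Krishnaiah), Academic Press, New York, pp. 25–31.

[10] Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, **5**, pp. 595–645.
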